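# A converse to the perspective substitution for robust linear programs with general convex uncertainty sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Some robust linear constraints whose coefficients depend nonlinearly on uncertain parameters can be convexified, for arbitrary convex uncertainty sets, by Dantzig's perspective substitution. We prove a converse. Let the coefficient vector be an analytic function of $k$ blocks of parameters, each ranging over its own convex set, and assume that each block moves this vector in at least two directions. The function maps every product of convex sets to a convex set if and only if it arises from Dantzig's construction with positive weights. If the weights may change sign, the image is a union of at most $2^k$ explicit convex sets. For every other such function that is efficiently computable, checking robust feasibility is coNP-hard. We also obtain complexity dichotomies for two classes of nonlinear constraints with a fixed number of blocks: smooth, efficiently computable functions whose block gradients never vanish, and rational-coefficient polynomials that are affine in each block.

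## 1 Introduction

Robust Optimization (RO) requires a constraint to hold for all parameter values in an uncertainty region (Ben-Tal and Nemirovski 1998, Ben-Tal et al. 2009). The region is a modelling choice. The most useful tractability results are therefore those that hold for *general* convex regions.

Two mechanisms give most results of this kind. The first is concavity of the constraint in the uncertain parameters (Ben-Tal et al. 2015). The second is the substitution $v_j=y_ju_j$ that Dantzig (1963, p. 434) proposed for linear programs with variable columns. Gorissen et al. (2014) use it to solve the dual of a robust linear program. They observe that it also handles constraints that are not concave in the parameters: factor models with uncertain factors and loadings, and Markov chains with uncertain columns. Zhen and den Hertog (2017) and Gorissen et al. (2025) extend it to further problems. These results give sufficient conditions, and leave open which other nonlinear dependencies can be handled.

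In this paper we show that there are no others, provided that the dependence is analytic and each block of parameters acts in at least two directions. Theorem 1 in Section 2 states that every such map that sends products of convex sets to convex sets becomes affine after Dantzig's substitution. The weights $y_j$ are not assumed to exist. The proof constructs them. Corollary 1 gives the consequence for RO: under the same assumptions, and for efficiently computable maps, either the substitution applies or checking robust feasibility is coNP-hard.

We also classify single nonlinear constraints with a fixed number of blocks. For smooth, efficiently computable functions with nonvanishing block gradients, a test on the Hessian separates the polynomial cases from the coNP-hard ones (Section 3). The polynomial class is larger than the concave one. For polynomials that are affine in each block, we obtain a dichotomy without any nondegeneracy assumption (Section 4). Section 5 gives examples.

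For one block, Theorem 1 is a form of the classical fact that segment-preserving maps are fractional linear (Artstein-Avidan et al. 2012, Páles 2012). We know of no earlier version for several blocks. Gardner et al. (2013) classify binary operations on convex sets that commute with linear maps, and study $M$-addition, which is the factor model above. Their operations need not be pointwise, while ours need not commute with linear maps. Grand-Clément et al. (2024) characterize the uncertainty sets of a Markov decision process that admit dynamic programming. They fix the model and vary the set, whereas we ask which models work for all sets. Our hardness proof adapts the reductions of Pardalos and Vavasis (1991) and Matsui (1996) for particular quadratic objectives.

## 2 A characterization of the maps that preserve convexity

Let $\Omega=\Omega_1\times\dots\times\Omega_k$, where each $\Omega_j\subseteq\mathbb R^{n_j}$ is nonempty, open and convex. We call $u_j$ the $j$th *block* of $u=(u_1,\dots,u_k)$. A *region* is a product $U=U_1\times\dots\times U_k$ of nonempty compact convex sets $U_j\subset\Omega_j$. Given $\Phi:\Omega\to\mathbb R^n$, consider

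$$\text{(R-LP)}\qquad \max_x\ \{c^\top x:\ \Phi(u)^\top x\le b\quad\forall u\in U\}.$$

Further constraints can be treated one at a time. We say that $\Phi$ *preserves convexity* on $\Omega$ if $\Phi(U)$ is convex for every region $U\subset\Omega$.

We call $\Phi$ a *Dantzig map* if there are affine maps $A_j:\mathbb R^{n_j}\to\mathbb R^k$ and $C_j:\mathbb R^{n_j}\to\mathbb R^n$, and a vector $e\in\mathbb R^k$, such that the matrix $A(u)=[A_1(u_1),\dots,A_k(u_k)]$ is nonsingular on $\Omega$ and

$$\Phi(u)=\sum_j y_j(u)\,C_j(u_j),\qquad\text{where}\qquad \sum_j y_j(u)\,A_j(u_j)=e.\tag{1}$$

Thus $y(u)$ is a basic solution of a linear program whose $j$th column is chosen by the $j$th block. The map is *positive* if it has such a representation with $y>0$ on $\Omega$.

The following lemma is the known half of the theory (Dantzig 1963, Gorissen et al. 2014). Let $K_j=\{(t,tu_j):t\ge0,\ u_j\in U_j\}$, and define linear maps by $\hat A_j(t,tu_j)=tA_j(u_j)$ and $\hat C_j(t,tu_j)=tC_j(u_j)$.

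**Lemma 1** *If $\Phi$ is a Dantzig map, then $\Phi(U)$ is the union over $\sigma\in\{-1,1\}^k$ of the convex sets*

$$R_\sigma=\Big\{\sum_j\sigma_j\hat C_j(w_j):\ \sum_j\sigma_j\hat A_j(w_j)=e,\ \ w_j\in K_j\ \ \forall j\Big\}.$$

*If $\sigma_jy_j\ge0$ on $U$ for all $j$, then $\Phi(U)=R_\sigma$.*

Proof. Write $w_j=(t_j,t_ju_j)$ with $u_j\in U_j$. The equation in $R_\sigma$ says that $\sigma_jt_j=y_j(u)$ for all $j$. Hence $R_\sigma$ is the image of $\{u\in U:\sigma_jy_j(u)\ge0\ \forall j\}$. ■

If $U_j$ is given by convex inequalities, then $K_j$ is given by their perspectives. So (R-LP) has at most $2^k$ linear constraints with explicit convex uncertainty sets, and the method of Gorissen et al. (2014) applies.

For the converse, let $P_j(u)$ be the Jacobian of $\Phi$ with respect to $u_j$. We assume:

**(A)** $\Phi$ is real analytic, and each $P_j$ has rank at least two at some point of $\Omega$.

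Some rank condition is needed, since every continuous real-valued map preserves convexity. Under (A), the set $\Omega^\circ$ on which all $P_j$ have rank at least two is open and dense. A *direction in block $j$* is a vector that is zero outside that block. Directional derivatives are written $\Phi_X$, $\Phi_{XY}$, and so on. We call $x\in\mathbb R^n$ *admissible* at $u$ if $P_j(u)^\top x\ne0$ for all $j$.

**Theorem 1** *Under (A), the following statements are equivalent:*

*(a) $\Phi$ is a Dantzig map on $\Omega$.*

*(b) $\Phi$ preserves convexity on some nonempty open product of convex sets in $\Omega$.*

*(c) For all $u$ in some nonempty open set $W\subseteq\Omega^\circ$ and all $x$ admissible at $u$, we have $x^\top\Phi_{zz}=0$ whenever $x^\top P_jz_j=0$ for all $j$.*

*Moreover, $\Phi$ preserves convexity on all of $\Omega$ if and only if it is a positive Dantzig map.*

The proof uses three elementary facts. A vector of polynomials is *primitive* if its entries have no nonconstant common factor. A linear map of rank at least two is primitive. *Generic* means outside a proper algebraic set.

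**Lemma 2**

*(i) If $p$ is primitive, $\rho$ is a rational function and $\rho p$ is polynomial, then $\rho$ is a polynomial. Hence a polynomial matrix of rank one is an outer product of polynomial vectors.*

*(ii) A primitive vector stays primitive when some of its variables are fixed at generic values.*

*(iii) Let $p\ne0$ be a polynomial of degree at most one in each variable. Arbitrarily close to any zero of $p$ there is a zero at which $\nabla p\ne0$.*

Proof. (i) In lowest terms, the denominator of $\rho$ divides every entry of $p$. For the matrix, take a primitive vector that spans its columns.

(ii) By Gauss's lemma and Bézout's identity, for each remaining variable the entries generate an ideal containing a nonzero polynomial free of that variable. These polynomials stay nonzero under generic substitution. A common factor divides all of them, so it is constant.

(iii) Expand $p$ around the zero, and let $t_1\cdots t_r$ be a monomial of least degree. The point $(0,\varepsilon,\dots,\varepsilon,0,\dots,0)$, with $r-1$ entries $\varepsilon$, has the required properties. ■

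**Proof of Theorem 1.** *(a) implies (b).* If $y_j(u)=0$, then $y(u)$ still solves (1) after $u_j$ is changed, so $P_j(u)=0$. Hence no weight vanishes on $\Omega^\circ$. Near a point of $\Omega^\circ$ the signs are constant, and Lemma 1 applies.

*(b) implies (c).* Take a smaller open product $W\subseteq\Omega^\circ$, and fix $u\in W$ and $x$. It suffices to show that $x^\top\Phi_{XY}=0$ for directions $X,Y$ in blocks $i,j$ with $x^\top\Phi_X=x^\top\Phi_Y=0$. Since the ranks are at least two, we may assume by continuity that $\Phi_X\neq0$ and $\Phi_Y\ne0$.

If $i=j$, polarization reduces the claim to $X=Y$. The image of a short segment in direction $X$ is convex and has zero area, so it lies on a line. Thus $\Phi_{XX}$ is parallel to $\Phi_X$, and $x^\top\Phi_{XX}=0$.

Let $i\ne j$. Choose $x'$ and rescale $X,Y$ so that $x'^\top\Phi_X=x'^\top\Phi_Y=1$. Suppose that $\beta=x^\top\Phi_{XY}\ne0$, and put $\Delta=\Phi(u+\varepsilon sX+\varepsilon tY)-\Phi(u)$. Using the case $i=j$, we find as $\varepsilon\to0$ that

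$$\Big(\frac{x'^\top\Delta}{\varepsilon},\ \frac{x^\top\Delta}{\beta\varepsilon^2}\Big)\to(s+t,\ st)\qquad\text{uniformly on }[-1,1]^2 .$$

The image of the square under the left side is convex, so its image under the right side is convex too. But that image contains $(2,1)$ and $(-2,1)$, and not $(0,1)$. This is a contradiction.

*(c) implies (a).* We may assume that $W$ is a product of balls centred at the origin. There are five steps.

*Step 1: $\Phi$ is fractional linear in each block.* Fix all blocks but one, and let $X,Y$ be directions in that block. The inadmissible $x$ lie in finitely many subspaces of codimension at least two. So if $\Phi_X\neq 0$, the admissible $x$ are dense in the hyperplane orthogonal to $\Phi_X$. By (c), $\Phi_{XX}$ is parallel to $\Phi_X$. By Lemma 2(i), $\Phi_{XX}=2\alpha(X)\Phi_X$ for a linear form $\alpha$, which depends analytically on $u$. Polarization gives

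$$\Phi_{XY}=\alpha(X)\Phi_Y+\alpha(Y)\Phi_X.$$

For generic $X,Y$, the vectors $\Phi_X,\Phi_Y$ are independent. The coefficient of $\Phi_Y$ in $\partial_Y\Phi_{XX}$ is $2\alpha(X)^2$, and in $\partial_X\Phi_{XY}$ it is $\partial_X\alpha(X)+\alpha(X)^2$. Hence $\partial_X\alpha(X)=\alpha(X)^2$.

Along the ray $tX$, the functions $a(t)=\alpha(X)$ and $\psi(t)=\Phi$ therefore satisfy $a'=a^2$ and $\psi''=2a\psi'$. It follows that $\psi(t)=\psi(0)+t\psi'(0)/(1-ta(0))$. For the first block, with $u=(u_1,u')$, this reads

$$\Phi(u_1,u')=\Phi(0,u')+\frac{P(u')u_1}{1-\alpha(u')^\top u_1},\tag{2}$$

with $P$ and $\alpha$ analytic. The same holds for every block.

*Step 2: $\Phi$ is rational.* We use a classical argument for separately rational functions (see Bochner and Martin 1948). By induction on the number of blocks, $\Phi(u_1,\cdot)$ is rational for each fixed $u_1$. After clearing the denominator, (2) is a system of linear equations in $(\alpha,P)$, indexed by $u_1$, over the field of rational functions of $u'$. It is solvable over the larger field of meromorphic functions, and hence over the rational functions. So $\Phi$ is rational.

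Write $\Phi=N/d$ with $F=(d,N)$ primitive. By (2) and Lemma 2(i), $F$ is affine in each block. By analyticity, $d\Phi=N$ on all of $\Omega$.

The denominator $d$ has no zero in $\Omega$. Otherwise Lemma 2(iii) gives an open family of lines, parallel to a coordinate axis, each containing a common zero of $d$ and $N$. This contradicts Lemma 2(ii).

*Step 3: a normal form for two blocks.* Fix all blocks except $i\ne j$ at values in $W$, and call the two free blocks $u$ and $v$. A biaffine function of $(u,v)$ has a coefficient matrix of size $(n_i+1)\times(n_j+1)$. We claim that for $\mu^\top F$ this matrix has rank at most two, for every $\mu\in\mathbb R^{n+1}$.

Take a point of the slice in $W$ and an admissible $x$, and let $\mu=(-x^\top\Phi,x)$, evaluated at that point. Then $g=\mu^\top F$ equals $d\cdot(x^\top\Phi-\text{constant})$. By (c), the values $g$, $g_X$, $g_Y$ and $g_{XY}$ vanish at the point whenever $x^\top\Phi_X=x^\top\Phi_Y=0$. So $g$ vanishes on a product of two affine hyperplanes, and has rank at most two. These vectors $\mu$ fill an open set, because $P_i^\top x\ne0$. The rank condition is algebraic, so the claim follows.

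By scaling $F$ and subtracting a constant from $\Phi$, assume that $F(0,0)=(1,0)$. Put $u_0=d(u,0)$ and $v_0=d(0,v)$. Then

$$F=\big(u_0v_0+u^\top Dv,\ \ v_0Pu+u_0Qv+B(u,v)\big),$$

where $D$ is a matrix, $B$ is bilinear, and $P,Q$ are the two Jacobians at the origin. Let $B_x$ be the matrix of $x^\top B$. Apply the claim to $\mu=(1,x)$ in the bases $(u_0,u)$ and $(v_0,v)$, and take a Schur complement. This shows that

$$(P^\top x)(Q^\top x)^\top-B_x-D$$

has rank at most one for all $x$. By Lemma 2(i), it equals $a(x)b(x)^\top$ for polynomial vectors $a,b$. The product of their leading homogeneous parts is $(P^\top x)(Q^\top x)^\top$, and both $P^\top x$ and $Q^\top x$ are primitive. After a constant rescaling, we therefore have $a=P^\top x-p$ and $b=Q^\top x-q$ with constant vectors $p,q$. Comparing terms gives

$$D=-pq^\top,\qquad B(u,v)=(q^\top v)Pu+(p^\top u)Qv.$$

With $m(u)=u_0+p^\top u$ and $\ell(v)=v_0+q^\top v$, we obtain

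$$F=\ell(v)\,Gu+m(u)\,H(v),\qquad Gu=(-p^\top u,\ Pu),\quad H(v)=(v_0,\ Qv).\tag{3}$$

(This step is a special case of the theory of spaces of matrices of bounded rank; see Atkinson 1983.)

*Step 4: construction of the weights.* View $F$ as an affine map of $u_i$. Let $h_i$ be the greatest common divisor of the $2\times2$ minors of its coefficient matrix. This is a nonzero polynomial in the other blocks. Define

$$y_i=h_i/d.$$

We compute this divisor on a slice as in Step 3. Constant changes of basis do not affect it. In the basis $(m,u)$, the coefficient matrix is $[H(v),\ \ell(v)G]$, so $\ell$ divides every minor. Since $G$ has rank at least two, some minor is a nonzero constant times $\ell^2$. If $\ell$ were nonconstant and $\ell^2$ divided every minor, then on the hyperplane $\ell=0$ the vector $H(v)$ would be parallel to every column of $G$, and hence zero. This is impossible, because $Q$ has rank at least two. So the divisor on the slice is $\ell$.

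By Lemma 2(ii), on a generic slice $h_i$ is a nonzero constant multiple of $\ell$. By symmetry, $h_j$ is a nonzero constant multiple of $m$.

We claim that, for directions $X$ in block $i$ and $Y$ in block $j$,

$$\Phi_{XY}=\frac{(y_i)_Y}{y_i}\,\Phi_X+\frac{(y_j)_X}{y_j}\,\Phi_Y.\tag{4}$$

For $i=j$, this follows from $d_{XY}=0$ and $(d\Phi)_{XY}=0$, because $h_i$ does not depend on $u_i$. For $i\ne j$, put $\omega=d/(h_ih_j)$. By (3), on a generic slice $(\omega,\omega\Phi)$ is a function of $u_i$ plus a function of $u_j$. Thus $\omega_{XY}=0$ and $(\omega\Phi)_{XY}=0$, which gives

$$\Phi_{XY}=-\frac{\omega_Y}{\omega}\Phi_X-\frac{\omega_X}{\omega}\Phi_Y.$$

Since $1/\omega=y_ih_j=y_jh_i$, this is (4). It holds on generic slices, and hence identically. (Equations of this form describe the conjugate nets of Darboux 1910, with the $y_i$ as Lamé coefficients.)

*Step 5: the substitution makes everything affine.* Move the origin to a point of $W$ where no $y_i$ vanishes, shrink $W$ accordingly, and scale so that $y_i(0)=1$. For $X$ in block $i$ and $Y$ in block $j$, define

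$$Lg(X,Y)=g_{XY}-\frac{(y_i)_Y}{y_i}\,g_X-\frac{(y_j)_X}{y_j}\,g_Y.$$

Equation (4) says that $L\Phi=0$. Differentiate it along a direction $Z$ in block $l$, and use (4) again:

$$\Phi_{XYZ}=\frac{(y_i)_{YZ}}{y_i}\Phi_X+\frac{(y_j)_{XZ}}{y_j}\Phi_Y+\frac{(y_l)_{XY}}{y_l}\Phi_Z-\frac{Ly_l(X,Y)}{y_l}\Phi_Z.$$

The left side and the sum of the first three terms are unchanged when $(Y,j)$ and $(Z,l)$ are exchanged. Therefore

$$\frac{Ly_l(X,Y)}{y_l}\Phi_Z=\frac{Ly_j(X,Z)}{y_j}\Phi_Y.$$

For generic $Y,Z$, the vectors $\Phi_Y,\Phi_Z$ are independent. Hence $Ly_l=0$ for all $l$. The product rule now gives $Lv_l=0$ for $v_l=y_lu_l$.

A solution of $Lg=0$ is determined by its value and gradient at the origin, because its gradient satisfies a linear differential equation along each ray. The constant function and the coordinates of $v_1,\dots,v_k$ realize all such initial data. Every solution is therefore an affine function of $v$. In particular, with $a_{ij}=\nabla_jy_i(0)$,

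$$\Phi(u)=\Phi(0)+\sum_jy_jP_j(0)u_j,\qquad y_i=1+\sum_jy_j\,a_{ij}^\top u_j.\tag{5}$$

This has the form (1), with $A(u)=I-(a_{ij}^\top u_j)_{ij}$ and $e=(1,\dots,1)$. The constant $\Phi(0)$ is absorbed by writing $1=\sum_jy_jA_{1j}(u_j)$.

It remains to pass from $W$ to $\Omega$. By Cramer's rule, $(\det A)(1,\Phi)$ is polynomial and affine in each block. By Lemma 2(i), it is a polynomial multiple of $F$. Since $F$ depends on every block, the multiplier is constant. Thus $\det A$ is a nonzero multiple of $d$, and has no zero in $\Omega$. By analyticity, (5) holds on all of $\Omega$.

*Positivity.* A positive Dantzig map preserves convexity by Lemma 1. Conversely, let $\Phi$ preserve convexity on $\Omega$, and take the representation (5). Since $y_i(0)=1$, it suffices to show that $y_i$ has no zero in $\Omega$.

Suppose that it has one. The numerator of $y_i$ in Cramer's rule is affine in each block and independent of $u_i$. By Lemma 2(iii), $y_i$ has opposite signs at two points $u$ and $u+Y$ of $\Omega$, where $Y$ lies in a block $j\ne i$. After a perturbation, $u\in\Omega^\circ$ and $\Phi_Y(u)\ne0$. Choose $t^*\in(0,1)$ with $y_i(u+t^*Y)=0$, and choose $X$ in block $i$ with $\Phi_X(u)$ not parallel to $\Phi_Y(u)$.

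For small $|s|$, the map $t\mapsto\Phi(u+sX+tY)$ on $[0,1]$ is fractional linear and nonconstant. It traces a segment with the point $p=\Phi(u+t^*Y)$ in its relative interior. This point does not depend on $s$, because $y_i$ vanishes there. The direction $\Phi(u+sX)-p$ of the segment turns with $s$. For small $\varepsilon$, the image of the region $\{u+sX+tY:|s|\le\varepsilon,\ 0\le t\le1\}$ thus contains two segments crossing at $p$, and lies in a narrow double cone with apex $p$. Such a set is not convex. ■

The proof also shows how to find the substitution. By (4), the data in (5) are determined by the value and the first two derivatives of $\Phi$ at one generic point.

## 3 Tractable and intractable robust constraints

Nonconvexity of $\Phi(U)$ does not by itself imply that (R-LP) is hard. To decide this, we study the worst-case problem for a scalar function $f:\Omega\to\mathbb R$:

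$$\text{(WC)}\qquad\max\{f(u):u\in U\}.$$

For a constraint that is convex in $x$, solving (WC) at a given $x$ supplies the separation step for its robust counterpart (Ben-Tal and Nemirovski 1998).

We call $f$ *regular* at $u$ if $\nabla_jf(u)\ne0$ for all $j$. The decisive condition at such a point is

$$\nabla_jf(u)^\top z_j=0\quad\forall j\qquad\Longrightarrow\qquad z^\top\nabla^2f(u)z\le0.\tag{6}$$

For $k=1$, this is the second-order test for quasiconcavity (Crouzeix 1980). For $k>1$, it restricts the Hessian only on a subspace of codimension $k$.

We call a function *computable* if, at rational points, its value and first two derivatives can be evaluated to $\nu$ bits in time polynomial in $\nu$ and the size of the point. The conditioning of (WC) is measured by a number $M\ge2$ with the following properties:

- Each $U_j$ contains a ball of radius $1/M$ and lies in the ball of radius $M$ about the origin.
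- The closed $1/M$-neighbourhood of $U_j$ lies in $\Omega_j$.
- On the product of these neighbourhoods, $1/M\le\|\nabla_jf\|\le M$ and $\|\nabla^2f\|\le M$.

**Theorem 2**

*(a) Let $f\in C^2$ be regular and satisfy (6) at every point of $\Omega$. Then, on every region, every stationary point of (WC) is a global maximizer. For $0<\varepsilon<1$, an $\varepsilon$-optimal point can be found with*

$$C_k\,n_1^2\cdots n_k^2\,\log^k(M/\varepsilon)$$

*evaluations of $f$ and $\nabla f$ and calls to separation oracles for the $U_j$, where $C_k$ depends only on $k$. For computable $f$ and fixed $k$, the remaining work is polynomial in the dimensions and $\log(M/\varepsilon)$.*

*(b) Let $f\in C^3$ be a fixed computable function that violates (6) at some regular point. Then deciding whether $f(u)\le b$ for all $u\in U$ is coNP-hard, even if each $U_j$ is given as a projection of a rational polytope. Unless P = NP, (WC) cannot be solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(M/\varepsilon)$.*

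The next lemma makes (6) global. Its conclusion is of the same type as the $P$-function property of Moré and Rheinboldt (1973).

**Lemma 3** *Under the assumptions of Theorem 2(a), if $u,v\in\Omega$ and $\nabla_jf(u)^\top(v_j-u_j)\le0$ for all $j$, then $f(v)\le f(u)$.*

Proof. By continuity, we may assume that the inequalities are strict. Let $c_j=(u_j+v_j)/2$. For small $\rho>0$, the ellipsoid

$$E_j=\{c_j+s(u_j-c_j)+\rho h:\ h\perp\nabla_jf(u),\ s^2+\|h\|^2\le1\}$$

lies in $\Omega_j$ and contains $v_j$. Moreover, $u$ is stationary for $f$ on $E=\prod_jE_j$. It suffices to show that $f$ has only one stationary point on $E$.

At any stationary point, regularity makes all $k$ ellipsoid constraints active, with positive multipliers. Their common tangent space is the subspace in (6). The constraints are strictly convex, so the Hessian of the Lagrangian is negative definite on this subspace. Every stationary point is therefore a strict local maximizer on $E$ and a nondegenerate critical point on $\prod_j\partial E_j$. By compactness, there are finitely many.

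Let $T(w)$ be the projection of $w+\theta\nabla f(w)$ onto $E$, with $\theta>0$ small. Then $T$ is continuous, its fixed points are the stationary points, and

$$f(T(w))\ge f(w)+\|T(w)-w\|^2/(2\theta).$$

Hence every orbit of $T$ converges to a stationary point. Near a stationary point $w^*$, the part of $\{f>f(w^*)-\eta\}$ in a small ball is, for small $\eta>0$, mapped into itself and attracted to $w^*$. So the basins of attraction are relatively open, and they partition $E$. Since $E$ is connected, there is only one. ■

**Proof of Theorem 2.** (a) The first claim follows from Lemma 3. We also need a version with errors. If $u,v\in U$ and $0\le\eta\le M^{-2}$, then

$$\nabla_jf(u)^\top(v_j-u_j)\le\eta\quad\forall j\qquad\Longrightarrow\qquad f(v)\le f(u)+kM^2\eta.\tag{7}$$

To see this, move each $v_j$ by at most $M\eta$ in the direction $-\nabla_jf(u)$, and apply Lemma 3.

We describe a recursive procedure that optimizes blocks $j,\dots,k$ to accuracy $\varepsilon$, with the earlier blocks fixed. Put $\eta=\varepsilon/(3kM^2)$ and $\varepsilon'=(\eta/(3M^3))^2$. Run the ellipsoid method on block $j$. At an infeasible centre, use the separation oracle. At a feasible centre $u_j$, optimize the later blocks recursively to accuracy $\varepsilon'$. Record the resulting point $u$, and discard the halfspace $\nabla_jf(u)^\top(v_j-u_j)<0$. Finally, return the best recorded point.

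For a recorded point $u$, a block $l>j$ and $v_l\in U_l$, let $\gamma=\nabla_lf(u)^\top(v_l-u_l)$. Taylor's formula gives $t\gamma-2M^3t^2\le\varepsilon'$ for $t\in[0,1]$. Taking $t=\sqrt{\varepsilon'}$ gives $\gamma\le\eta$. By (7), every $v\in U$ that has the given earlier blocks, and whose $j$th block is discarded by the cut at $u$, satisfies $f(v)\le f(u)+\varepsilon/3$.

Let $u^*$ be optimal for the current subproblem, and put $\tau=\varepsilon/(6M^2)$. Replacing $u_j^*$ by a point of $S=(1-\tau)u_j^*+\tau U_j$ loses at most $\varepsilon/3$. The set $S$ contains a ball of radius $\tau/M$. After $O(n_j^2\log(M/\varepsilon))$ steps, some point of $S$ has been discarded, necessarily by a gradient cut. The point recorded at that step is $2\varepsilon/3$-optimal.

At each level, $\log(M/\varepsilon)$ grows by a factor bounded in terms of $k$. Multiplying the numbers of steps gives the stated bound. By (7), the cuts tolerate gradient errors of size $\eta/(2M)$, and the remaining $\varepsilon/3$ covers errors in $f$. The finite-precision ellipsoid method therefore applies (Grötschel et al. 1988, Section 3.2).

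(b) We reduce from 3-SAT. Given a formula in $m$ variables, take $\xi\in[0,1]^m$ and require the three literals of each clause to sum to at least one. Add variables $s_i,t_i,r_i$, with $t_m=r_m=0$ and, for $i=1,\dots,m$,

$$t_{i-1}=\frac{3\xi_i+t_i}{4},\qquad r_{i-1}=\frac{9\xi_i+6s_i+r_i}{16},\qquad\max\{0,\xi_i+t_i-1\}\le s_i\le1.$$

Let $\Pi\subseteq[0,1]^2$ be the projection of this nonempty polytope onto $(t_0,r_0)$. We have

$$\xi_it_i-s_i\le\min\{\xi_it_i,\ (1-\xi_i)(1-t_i)\}\le\xi_i(1-\xi_i),$$

where the last step averages the two terms with weights $1-\xi_i$ and $\xi_i$. Hence

$$16(r_{i-1}-t_{i-1}^2)=9\xi_i(1-\xi_i)+6(s_i-\xi_it_i)+r_i-t_i^2\ \ge\ 3\xi_i(1-\xi_i)+r_i-t_i^2.$$

Put $\gamma=\min\{r-t^2:(t,r)\in\Pi\}$, so that $\gamma\ge0$. A satisfying assignment, with $s_i=\xi_it_i$, gives $\gamma=0$. If the formula is unsatisfiable, every feasible $\xi$ has a coordinate in $[1/3,2/3]$, since otherwise rounding would satisfy all clauses. In that case $\gamma\ge\frac23\,16^{-m}$.

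The violation of (6) at a regular point persists under perturbation, so it occurs at a rational regular point $\bar u$. Let $\lambda>0$ be the maximum of $\frac12z^\top\nabla^2f(\bar u)z$ over unit vectors in the subspace in (6), and let $z$ attain it. Put

$$w_j=\lambda\|z_j\|^2\,\frac{\nabla_jf(\bar u)}{\|\nabla_jf(\bar u)\|^2},\qquad\delta=32^{-m},\qquad U_j=\{\bar u_j+\delta tz_j-\delta^2rw_j:(t,r)\in\Pi\}.$$

For large $m$, these sets lie in $\Omega_j$. Choose $(t^j,r^j)\in\Pi$ in block $j$, and write $\zeta=(t^jz_j)_j$. By Taylor's formula,

$$f(u)=f(\bar u)+\delta^2\Big(\tfrac12\zeta^\top\nabla^2f(\bar u)\zeta-\lambda\sum_j\|z_j\|^2r^j\Big)+O(\delta^3).$$

The bracket is at most $-\lambda\sum_j\|z_j\|^2\big(r^j-(t^j)^2\big)\le-\lambda\gamma$. Equality holds when all blocks use the same minimizer of $r-t^2$. Therefore

$$\max_Uf=f(\bar u)-\lambda\gamma\delta^2+O(\delta^3).$$

The polynomial-time computable reals form a real closed field (Ko and Friedman 1982), so we can choose $\lambda$, $z$ and $w$ over that field. Round $z$ and $w$ to accuracy $\delta^3$, and add a cube of side $\delta^3$ to each $U_j$. This changes the maximum by $O(\delta^3)$ and ensures that $\log M=O(m)$.

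Take a rational $b$ within $\delta^3$ of $f(\bar u)-\frac13\lambda16^{-m}\delta^2$. Since $\delta=o(16^{-m})$, for large $m$ the robust constraint holds exactly when the formula is unsatisfiable. In both cases the maximum differs from $b$ by at least $2^{-O(m)}$. ■

We can now classify (R-LP).

**Corollary 1** *Let $\Phi$ be computable and satisfy (A). If $\Phi$ is a Dantzig map, then for every region the constraint of (R-LP) is equivalent to at most $2^k$ linear constraints with the convex uncertainty sets $R_\sigma$. Otherwise there is a fixed rational $x$ for which checking robust feasibility, given $U$ and $b$, is coNP-hard.*

Proof. The first claim is Lemma 1. If $\Phi$ is not a Dantzig map, then Theorem 1(c) fails. So for some $x$, possibly after changing its sign, $x^\top\Phi$ violates (6) at a regular point. This persists under perturbation, so $x$ can be taken rational. Apply Theorem 2(b). ■

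Theorem 2 also shows when concavity is indispensable. Suppose that each block carries its own additive error $s_j$, so that the constraint function is $f(u)+\sum_js_j$ with blocks $(u_j,s_j)$. This function is always regular, and it satisfies (6) everywhere exactly when $f$ is concave.

These results have three limitations. First, the algorithm in Theorem 2(a) is polynomial only for fixed $k$. Second, hardness concerns high accuracy. This is unavoidable for a fixed function, since a grid gives running time polynomial in $M/\varepsilon$. Third, hardness concerns arbitrary convex regions, so special families such as boxes or ellipsoids may remain easy.

## 4 Products of uncertain parameters

Sums of products of uncertain parameters often have vanishing gradients or scalar blocks. For this class we can drop both regularity and the rank condition.

**Theorem 3** *Let $f$ be a fixed polynomial with rational coefficients that is affine in each block. Suppose that the blocks can be ordered so that, for all $j$,*

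$$\nabla_jf(u)=h_j(u)\,g_j(u_1,\dots,u_{j-1}),\tag{8}$$

*with a scalar polynomial $h_j$ and a polynomial vector $g_j$. Then (WC) is solved exactly by fewer than $2^{k+1}$ linear optimizations over the sets $U_j$. If there is no such order, deciding whether $f\le b$ on $U$ is coNP-hard.*

Proof. Assume (8), and fix $u_1,\dots,u_{j-1}$. Then $f$ depends on $u_j$ only through the scalar $g_j^\top u_j$, and is affine in it. Its maximum over the later blocks is convex in this scalar. So it suffices to try one maximizer and one minimizer of $g_j^\top u_j$ over $U_j$. Branching in this way uses $2+4+\dots+2^k$ linear optimizations.

For the second claim, delete the blocks on which $f$ does not depend. Regular points are then dense. By Theorem 2(b), it suffices to derive (8) from the assumption that (6) holds at all regular points.

Write $\nabla_jf=h_jg_j$ with $g_j$ primitive. Let $S_j$ be the set of blocks on which $g_j$ depends, so that $j\notin S_j$. We show that $j\in S_i$ implies $S_j\subseteq S_i$.

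Let $j\in S_i$, and write $g_i=a+Ju_j$, where $a$ and $J\ne0$ are polynomial in the other blocks. Take $X\perp g_i$ in block $i$ and $Y\perp g_j$ in block $j$. The diagonal blocks of the Hessian vanish, so (6) applied to $X+Y$ and $X-Y$ gives

$$0=f_{XY}=h_i\,X^\top JY$$

at every regular point. Thus $JY$ is parallel to $g_i$.

Now fix the other blocks at generic values and vary $u_j$. The vectors $g_j$ and $JY$ do not change. If $JY\neq0$, then $g_i$ is a nonconstant affine function of $u_j$ times a fixed vector, contrary to Lemma 2(ii). So $JY=0$ for all $Y\perp g_j$. By Lemma 2(i), $J=r\,g_j^\top$ for a nonzero polynomial vector $r$. Hence $g_i$ depends on every block on which $g_j$ depends.

The inclusion $S_j\subset S_i$ is strict, since $j\notin S_j$. Ordering the blocks by increasing $|S_j|$ gives (8). ■

For vector-valued polynomials, Theorem 1 says that the only possibility is to feed factor models into one another.

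**Corollary 2** *A polynomial map that satisfies (A) is a Dantzig map if and only if, after translating and reordering the blocks, it has the form (5) with $a_{ij}=0$ for $j\ge i$. In particular, such a Dantzig map is affine in each block.*

Proof. A triangular system (5) defines a polynomial Dantzig map. Conversely, for a polynomial Dantzig map $d$ is constant, so $\det(I-(a_{ij}^\top u_j))=1$ by Step 5. Expand this determinant into principal minors of $(a_{ij}^\top u_j)$. Each minor is multilinear in its own set of blocks, so every nonempty one vanishes. A shortest directed cycle in the graph $\{(i,j):a_{ij}\ne0\}$ has no chords, and would give a nonzero principal minor. The graph is therefore acyclic. ■

## 5 Factor model and Markov chain examples

We first revisit the examples of Gorissen et al. (2014, Section 3), and then give two others.

1. **Factor models.** Let $\Phi=a^0+\sum_j\zeta_jB_j$, where $\zeta$ is one block and each $B_j$ is another. This is a Dantzig map, with weights $1$ and $\zeta_j$. Now suppose that two loadings $B_1,B_2$ share one convex set. For $f=\zeta_1x^\top B_1+\zeta_2x^\top B_2$, the block gradients are $(x^\top B_1,x^\top B_2)$ and $(\zeta_1x,\zeta_2x)$. The direction of each depends on the other block. By Theorem 3, robust feasibility is coNP-hard for every rational $x\ne0$.

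2. **Markov chains.** Let each column $B_j$ of a positive transition matrix be a block, parametrized by all but one of its entries.

   (a) The steady-state distribution solves $\sum_j\pi_jB_j=\pi$ and $\sum_j\pi_j=1$. After one redundant equation is dropped, this is (1) with $y=\pi>0$.

   (b) For a fixed rational distribution $p>0$, the two-period distribution $B'Bp$ is a positive Dantzig map if $B$ and $B'$ vary independently. Its weights are the entries of $p$ and $Bp$.

   (c) Suppose instead that the same matrix acts in both periods, so that $\Phi=B^2p$, and that there are three states. At $B=I$, the derivative along a direction $X$ in column $j$ is $2p_jX$. So the ranks are generically two, and (A) holds. The map is not affine in $B_1$. By Corollaries 1 and 2, checking a fixed linear constraint on $B^2p$ can be coNP-hard, even with three states and independent columns.

3. **Bayes' rule.** Let a positive prior $p$ on three hypotheses and a positive likelihood vector $q$ be two blocks. The posterior is $\Phi=(p_iq_i)_i/(p^\top q)$, and (A) holds. Its denominator $p^\top q$ has a coefficient matrix of rank three, which Step 3 excludes for a Dantzig map. By Corollary 1, bounding a fixed posterior expectation can be coNP-hard.

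4. **Monotone equilibria.** Let $s(u)\in\mathbb R^k$ be a $C^2$ solution of $s_j=\psi_j(s,u_j)$. Assume that each $\psi_j\in C^2$ is concave in $u_j$, with nonzero gradient in $u_j$. Assume also that the Jacobian $J=\partial\psi/\partial s$ is nonnegative, with spectral radius less than one. Let $f=\theta(s(u))$, where $\theta\in C^2$ has a positive gradient.

   Then $\nabla_jf=\lambda_j\nabla_{u_j}\psi_j$, where $\lambda=(I-J^\top)^{-1}\nabla\theta>0$, so $f$ is regular. Along a direction $z$ as in (6), the first derivative of $s$ vanishes. Hence

   $$f_{zz}=\sum_j\lambda_j\,z_j^\top\big(\nabla^2_{u_j}\psi_j\big)z_j\le0.$$

   Theorem 2(a) applies, although neither $\theta$ nor $\psi$ need be concave in $s$.
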